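# Exact minimax risk for principal components of sparse replicated spatio-temporal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ replications of a doubly stochastic spatio-temporal point process, each with a bounded expected number of events, on a set of sites whose number is proportional to $n$. No spatial smoothness is assumed. The law of the latent intensity is arbitrary, apart from a space-time factorization, bounded rates independent of the latent states, and conditions on moments and singular values. When the relevant singular values and covariances are known, we find the exact limiting minimax risk for the spatial components and their scores. It is given by a matrix recursion on a Galton–Watson tree, and it is attained within any tolerance in time $n^{1+o(1)}$. A log-linear model with normal scores and loadings is least favorable. In the worst case, a component can be estimated better than by guessing if and only if it exceeds the Kesten–Stigum threshold or its score is correlated with a temporal score.

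## 1 Introduction

Many point processes are observed repeatedly, with too few events in each replication to estimate its intensity separately. The usual remedy is to pool the replications through a principal component decomposition (Wu et al., 2013; Gervini and Khanal, 2019; Picard et al., 2024). For spatio-temporal data, Gervini (2019) factorizes the latent intensity into a rate, a temporal term and a spatial term. He models the last two log-linearly, with jointly normal scores, and argues that they should be fitted together.

His example consists of 4,304 bike trips, spread over 244 days and 458 possible destinations. Such data raise three questions. How accurately can the components and daily scores be recovered? What is lost if the normal log-linear model is wrong? And how much does a joint fit gain over a purely spatial one?

The available theory concerns a different regime. Gervini (2019) keeps the dimension of the basis fixed, and minimax results for sparse functional data rely on smoothness (Hall et al., 2006; Yan and Yao, 2026). Each spatial parameter is then informed by a growing number of events. At the resolution of individual stations, however, there are about 18 events per day and 9 per destination.

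We answer the three questions in the limit where both averages stay bounded, for the class of models specified in Sections 2 and 4. Theorem 1 gives the value of the minimax risk, for any fixed number of components and any space-time cross-covariance. It also shows that a normal log-linear model is the hardest member of the class. The best accuracy possible under that model can therefore be guaranteed without assuming it. Theorem 2 shows that any nonzero correlation with a temporal score removes the threshold below which a purely spatial fit can fail completely.

The closest earlier work is on sparse random graphs. Stephan and Massoulié (2022) and Abbe et al. (2023) show, for low-rank or bounded kernels, that components above the threshold of Kesten and Stigum (1966) can be estimated with positive correlation. They do not determine the best correlation. Optimal accuracy is known for two symmetric communities (Mossel et al., 2016; Yu and Polyanskiy, 2022) and for block models with strong signals (Chin and Sly, 2021). For three symmetric communities, even the threshold was settled only recently (OpenAI, 2026). Eldan et al. (2022) study thresholds for continuous latent positions. We know of no exact risk for principal components over a nonparametric class of kernels with bounded counts.

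Several ideas in the proofs are borrowed. Matching a linear rule with a normal least favorable law goes back to Pinsker (1980). Optimal linear prediction on trees was used by Evans et al. (2000). Revealing the boundary of a neighborhood, and refining a rough estimator locally, are due to Mossel et al. (2015, 2016), and Abbe et al. (2021) replace boundary information by side information. Our pilot estimator combines path counts (Massoulié, 2014) with noisy subspace iteration (Hardt and Price, 2014).

Section 2 defines the model and Section 3 the estimators. Section 4 states the results, which Section 5 evaluates at the dimensions of the bike data. The proofs are in the Appendix.

## 2 Doubly stochastic model

There are $n$ replications, called days, and $q=\lfloor\gamma n\rfloor$ sites, with $\gamma>0$ fixed. Day $i$ has a rate $R_i$ and a state $\xi_i$. Site $j$ has a popularity $B_j$, with $EB=1$, and a state $\eta_j$. These four unobserved sequences are independent, and each is i.i.d. Given them, the days are independent Poisson processes with intensities
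$$\Lambda_i(t,j)=R_i\,\Lambda_t(t;\xi_i)\,B_jK(\xi_i,\eta_j)/q. \tag{1}$$
Here $\Lambda_t(\cdot;\xi)$ is a probability density on a time interval, and $K\ge0$ has mean one in each argument when the other is fixed. Asymptotically, $R_i$ is the expected total of day $i$, and $S_j=B_jER/\gamma$ is that of site $j$. Put
$$\kappa_1=ER^2/ER,\qquad \kappa_2=ES^2/ES,\qquad \kappa=(\kappa_1\kappa_2)^{1/2}.$$

The Karhunen–Loève expansion of the relative spatial intensity is
$$K(\xi,\eta)=\sum_{l\ge0}\lambda_lf_l(\xi)g_l(\eta),\qquad 1=\lambda_0\ge\lambda_1\ge\cdots, \tag{2}$$
with orthonormal $f_l$, orthonormal $g_l$, and $f_0=g_0=1$. The $\lambda_l$ are the canonical correlations between the day and the site of an event (Lancaster, 1958). We are interested in $p$ terms, with singular values $1>\rho_1>\cdots>\rho_p>0$. Let $P=\operatorname{diag}(\rho_k)$, and let $V_i,\psi_j\in\mathbb R^p$ collect the corresponding $f_l(\xi_i)$ and $g_l(\eta_j)$. Our targets are the $k$th *component* $(\psi_{jk})_{j\le q}$ and its *scores* $(V_{ik})_{i\le n}$.

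Times enter through a known vector of functions $\phi(t)$. The mark $Y=\phi(t)$ of an event is square integrable, and the temporal scores are $U=E(Y\mid\xi)$. We standardize so that $EU=0$ and $E\operatorname{cov}(Y\mid\xi)=I$, and write
$$\Sigma=\operatorname{cov}(U),\qquad \Gamma=\operatorname{cov}(U,V),\qquad\text{so that }\Sigma\ge\Gamma\Gamma^T .$$
Component $k$ is *linked* if column $k$ of $\Gamma$ is nonzero, and *unlinked* otherwise.

The *normal log-linear model* is the following special case. The state $\xi=(U,V)$ is normal, $\eta=\psi\sim N(0,I)$, and $K$ is the density of $N(PV,I-P^2)$ relative to $N(0,I)$, evaluated at $\psi$. For a baseline density $\Lambda_t^0$ under which $\phi(t)\sim N(0,I)$, we set $\Lambda_t=\Lambda_t^0\exp(U^T\phi-|U|^2/2)$. A scalar $\phi$ can be taken smooth and monotone on the open time interval. In general it is only measurable. Then
$$\log\Lambda_i(t,j)=a_i+\log\Lambda^0_t(t)+U_i^T\phi(t)+b_j+\sum_{k=1}^p\frac{\rho_k}{1-\rho_k^2}V_{ik}\psi_{jk}$$
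for certain $a_i,b_j$. This is the form used by Gervini (2019), here with normal loadings and with an expected daily total independent of the scores. The connection between such models and the normal density is due to Goodman (1981).

## 3 Estimation

### 3.1 Linear prediction on a tree

Regard each event as an edge between its day and its site. The *ball* of radius $\ell$ about a vertex $o$ consists of the vertices within distance $\ell$ and the events with an endpoint at distance less than $\ell$. Vertices at distance less than $\ell$ are *interior*.

Suppose the ball is a tree. Write $|v|$ for the depth of $v$, $m_v$ for its degree, and $\bar Y_v$ for the mean mark of a day with $m_v\ge1$. Let $X_v$ be $V_v$ at a day and $\psi_v$ at a site. Consider the working model
$$X_o\sim N(0,I),\qquad X_v\sim N(PX_{\mathrm{parent}(v)},I-P^2),\qquad \bar Y_v\sim N(\Gamma X_v,\Sigma-\Gamma\Gamma^T+I/m_v), \tag{3}$$
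with independent errors. The conditional mean of $X_o$, given the boundary values and interior marks, has the form
$$\hat X^{(\ell)}=\sum_{|u|=\ell}W_uX_u+\sum_{\text{days }|v|<\ell}W'_v\bar Y_v, \tag{4}$$
with weights determined by the shape of the tree. Its error covariance is $(I+T_o)^{-1}$, where normal conditioning from the leaves upward gives
$$T_v=H_v+\sum_{c\text{ child of }v}\Phi(T_c),\qquad \Phi(T)=P\{I+T(I-P^2)\}^{-1}TP. \tag{5}$$
Here $H_v=\Gamma^T(\Sigma-\Gamma\Gamma^T+I/m_v)^{-1}\Gamma$ at days with $m_v\ge1$, and $H_v=0$ otherwise. At depth $\ell$ we put $T=\infty$ and $\Phi(\infty)=P^2(I-P^2)^{-1}$.

The recursion splits into one block for the linked components and a scalar recursion, with $H_v=0$, for each unlinked one. We treat these separately. In both cases the unknown $X_u$ in (4) are replaced by noisy substitutes. Take $\ell$ even if $o$ is a day and odd if it is a site, so that the boundary consists of days.

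### 3.2 Linked components

Drop the unlinked components from the notation. There are matrices $C_s$ with
$$\sum_{s=0}^{p-1}C_s\Gamma P^{2s}=I. \tag{6}$$
Indeed, the $\rho_k$ are distinct, so every coordinate projection is a polynomial in $P^2$ of degree less than $p$, and every column of $\Gamma$ has a left inverse.

For a non-root day $v$, let $Y_v$ be the mark on the edge to its parent. In (4), replace $X_u$ by
$$\zeta_u=\sum_{s=0}^{p-1}\kappa^{-2s}C_s\sum_{v}Y_v, \tag{7}$$
where the inner sum is over the descendants of $u$ at distance $2s$. The result is the estimator at $o$. It is set to zero unless the ball of radius $\ell+2p$ is a tree with at most $z$ vertices.

### 3.3 Unlinked components

If $\kappa\rho_k^2\le1$, return zero. Otherwise choose $\varepsilon>0$ so that $\pi=1-2\varepsilon$ satisfies $\pi\kappa\rho_k^2>1$, and let $J=\lceil\log n\rceil$. Assign each event independently to a main sample, a final sample, or one of $J+3$ auxiliary samples, with probabilities $\pi$, $\varepsilon$ and $\varepsilon/(J+3)$ each.

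Vectors are now indexed by all $n+q$ vertices. For an auxiliary sample, $A$ denotes its symmetric count matrix divided by its sampling probability. For the final sample this matrix is $A^*$.

A *trail* is a walk that uses no event twice. Let $D_h(u,v)$ be $\pi^{-h}$ times the number of trails of length $h$ from $u$ to $v$ in the main sample. Let $L$ and $L_0$ be the odd integers nearest to $(\log n)^{1/2}$ and $(\log n)^{3/4}$, and put $D=D_L$. Write GS for Gram–Schmidt orthonormalization, with dependent columns set to zero. Columns are numbered from zero.

1. Set $Q=\mathrm{GS}(D_{L_0}\Omega)$, where $\Omega$ has $J$ columns, with independent $N(0,1)$ entries at days and zeros at sites.
2. Repeat $Q\leftarrow\mathrm{GS}(DAQ)$ $J$ times, each time with a new auxiliary sample.
3. With a new $A$, let $\hat r$ be the least $d$ such that $\sigma_{\min}(DAQ_{0:d})\le(\kappa\rho_k)^L\log^2n$.
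4. With the last two samples $A',A''$, choose a unit vector $x$ in the span of $Q_{0:\hat r}$ with $(A''Q_{0:\hat r-1})^TA'x=0$.
5. Return $WA^*x$. Row $o$ of $W$ contains the scalar weights $W_u$ of (4) for the ball of radius $\ell$ in the main sample. The row is zero unless that ball is a tree with at most $z$ vertices.

If a step is undefined, return zero.

## 4 Asymptotics

Fix $\gamma$, the laws of $R$ and $B$, and $P,\Sigma,\Gamma$. These *class parameters* are known to the estimator. Let $\mathcal M$ be the set of models (1), with any state spaces, $K$, $\Lambda_t$ and known $\phi$, that have these parameters and satisfy the following assumptions.

**A1** $R$ and $B$ are bounded and bounded away from zero.

**A2** For some $\delta>0$, $EK^{2+\delta}<\infty$, and $E\exp(|f_l|^\delta)+E\exp(|g_l|^\delta)<\infty$ whenever $\lambda_l\ge\rho_p$.

**A3** Each $\rho_k$ is a simple singular value of $K$. No $\rho_k$ is a product of two or more of $\rho_1,\dots,\rho_p$, with repetitions allowed.

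**A4** $U$ is uncorrelated with every $f_l$ that has $\lambda_l>0$ and is not a coordinate of $V$.

The kernel may be unbounded and of infinite rank, and its other singular values are unknown. The second part of A3 is automatic for $p=1$. It is used only to place the normal log-linear model in $\mathcal M$. Assumption A4 says that the $p$ components include all those correlated with the temporal scores.

For an estimator $\hat x$ of a target $x^*$, the loss is the squared sine of the angle between them:
$$\mathcal L(\hat x,x^*)=\min_{a\in\mathbb R}|a\hat x-x^*|^2/|x^*|^2 .$$
Random guessing has limiting loss one.

The risk is expressed through a Galton–Watson tree in which days and sites alternate. A root day has Poisson$(R)$ children and a root site has Poisson$(S)$ children. Other vertices use the size-biased rates $R^*$ and $S^*$, whose means are $\kappa_1$ and $\kappa_2$. Run (5) from depth $\ell$, and define
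$$\mathcal E_\ell=E(I+T_o)^{-1},\qquad e_k=\lim_{\ell\to\infty}(\mathcal E_\ell)_{kk}. \tag{8}$$
The limit exists by Lemma 1 below. The root is a day when the target is the vector of scores, and a site when it is the component.

**Theorem 1.** *Under A1–A4, the following hold for each $k\le p$ and either target.*

*(a) For every $\tau>0$ there are tuning constants $\ell,z,\varepsilon$, depending only on $\tau$ and the class parameters, such that the estimator of Section 3 has $\limsup_nE\mathcal L\le e_k+\tau$ in every model of $\mathcal M$. With probability tending to one, it takes $n^{1+o(1)}$ arithmetic operations.*

*(b) The normal log-linear model belongs to $\mathcal M$. In that model, every estimator has $\liminf_nE\mathcal L\ge e_k$.*

*Consequently,*
$$\inf_{(\hat x_n)}\ \sup_{\mathcal M}\ \limsup_{n\to\infty}E\mathcal L(\hat x_n,x^*)=e_k .$$

Limits are taken with the model fixed. The lower bound holds in a single model, even if that model is known. Thus $e_k$ is also the limiting Bayes risk of the normal log-linear model.

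**Theorem 2.** *Under A1–A4:*

*(a) $e_k<1$ if and only if component $k$ is linked or $\kappa\rho_k^2>1$.*

*(b) Let $R\equiv m_1$ and $S\equiv m_2$, let component $k$ be unlinked, and suppose $\rho=\rho_k$ satisfies $m_1m_2\rho^4>1$. Then*
$$\frac{(1-\rho^2)b}{1+(1-\rho^2)b}\le e_k\le\frac b{1+b},$$
*where $b=(1+m_1\rho^2)/(m_1m_2\rho^4-1)$ for the component. For the scores, interchange $m_1$ and $m_2$.*

In the normal log-linear model, the joint law of the counts and the targets does not depend on $\Gamma$. The best risk of a purely spatial fit is therefore (8) with $\Gamma=0$, and the difference between the two values of (8) is the exact gain from a joint fit. For a linked component with $\kappa\rho_k^2\le1$, every purely spatial estimator has limiting loss one, while the joint estimator does strictly better.

If $\rho\to0$ with $m_1\rho^2$ and $m_2\rho^2$ fixed, the bounds in (b) meet at the formula of Paul (2007) for spiked normal data.

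## 5 Application: dimensions of the bike data

Take constant rates $m_1=4304/244$ and $m_2=4304/458$. The threshold for an unlinked component is $\rho=0.279$. Theorem 2 gives the following ranges for the minimax risk.

| $\rho^2$ | Component | Scores |
|---|---|---|
| 0.05 | 1 | 1 |
| 0.10 | 0.79–0.81 | 0.72–0.75 |
| 0.20 | 0.39–0.45 | 0.29–0.34 |

These are limiting values, not a reanalysis of the data. They concern variation specific to individual stations. Geographically smooth variation, which is the target of Gervini (2019), can be estimated more accurately.

## Appendix: Proofs

We write "whp" for "with probability tending to one". Constants $C$ and $c>0$ may change between lines. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$.

### A.1 The marked tree

Given the Galton–Watson tree and its rates, attach states and times as follows. The root state has its law in the model. Each child state has density $K$, with the parent state fixed, relative to its law in the model. Each edge receives a time drawn from the density $\Lambda_t(\cdot;\xi)$ of its day. This Markov chain is reversible, and every state keeps its original marginal law.

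For neighbors $v,w$, expansion (2) and A4 give
$$E(X_v\mid\text{state of }w)=PX_w,\qquad E(U_v-\Gamma X_v\mid\text{state of }w)=0,$$
the latter when $v$ is a day. Also, $U_v-\Gamma X_v$ is uncorrelated with $X_v$. By the Markov property, given the shape, the $X_v$ and $\bar Y_v$ have the same means and covariances as in (3).

Hence (4) is the best linear predictor in every model, with error covariance $(I+T_o)^{-1}$. In the normal log-linear model, $\bar Y_v$ is sufficient for $U_v$. There (4) is the conditional mean given the boundary states and all times in the ball.

**Lemma 1.** *Let $\omega_\ell=E\sum_{|u|=\ell}\|W_u\|_F^2$.*

*(i) $\mathcal E_\ell$ is nondecreasing, and $\omega_\ell\to0$.*

*(ii) Let $\zeta_u$ be a fixed square-integrable function of the marked subtree at a boundary day $u$, including its rate and the mark on its parent edge. If $\zeta_u-X_u$ has mean zero given the parent state, then*
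$$E\Big|\sum_{|u|=\ell}W_u(\zeta_u-X_u)\Big|^2\le\omega_\ell\,E|\zeta_u-X_u|^2 .$$

*Proof.* For (i), fix the shape and work in (3). Then $\hat X^{(\ell)}$ is the conditional mean given all mean marks and all $X_u$ with $|u|\ge\ell$. These $\sigma$-fields decrease. Averaging over shapes gives $\mathcal E_{\ell-1}\le\mathcal E_\ell\le I$ and
$$E|\hat X^{(\ell)}-\hat X^{(\ell-1)}|^2=\operatorname{tr}(\mathcal E_\ell-\mathcal E_{\ell-1})\to0 .$$
Given the shape, the difference on the left is $\sum_uW_u(X_u-PX_{\mathrm{parent}(u)})$ plus an independent term. Its second moment is therefore at least $(1-\rho_1^2)\omega_\ell$.

For (ii), condition on the shape to depth $\ell$ and on the interior states. The errors $\zeta_u-X_u$ are then independent and centered, so cross terms vanish. Given only that shape, each error has its unconditional second moment. ∎

*Proof of Theorem 2.* Suppose component $k$ is linked. With positive probability, the root or one of its children is a day with at least one event. Its mean mark is correlated with $X_{ok}$, so $e_k<1$.

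Now consider the scalar recursion of an unlinked component, with $\rho=\rho_k$. Let $t_1,t_2$ be the limiting means of $T$ at non-root days and sites. They are finite because $\Phi$ is bounded. Since $\Phi$ is concave,
$$t_1\le\kappa_1\Phi(t_2),\qquad t_2\le\kappa_2\Phi(t_1). \tag{9}$$
We have $\Phi(t)<\rho^2t$ for $t>0$. So $\kappa\rho^2\le1$ forces $t_1=t_2=0$, and $e_k=1$.

Suppose $\kappa\rho^2>1$. Let $\zeta_v^{(h)}$ be the sum of $X_w$ over the descendants of $v$ at distance $h$, divided by $\rho^h$ and by their expected number. Its mean given the state of $v$ is $X_v$. Its second moments at non-root days and sites satisfy
$$a_1^{(h)}=\frac{ER^{*2}}{\kappa_1^2}+\frac{a_2^{(h-1)}}{\kappa_1\rho^2},\qquad a_2^{(h)}=\frac{ES^{*2}}{\kappa_2^2}+\frac{a_1^{(h-1)}}{\kappa_2\rho^2}. \tag{10}$$
They are bounded in $h$, and so is the second moment $a$ at the root. The best multiple of $\zeta_o^{(h)}$ has error $1-1/a$, so $e_k<1$.

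With constant rates, roots and non-roots have the same offspring laws. Then (10) gives $a\to1+b$, which is the upper bound in (b). Since $1/\Phi(t)=(1/t+1-\rho^2)/\rho^2$, the inequalities (9) give $1/t\ge(1-\rho^2)b$ for the limiting mean $t$ at the root. Jensen's inequality gives $e_k\ge1/(1+t)$, which is the lower bound. ∎

We also need continuity under thinning. For an unlinked component with $\kappa\rho^2>1$, let $\mathcal E_\ell(\pi)$, $\omega_\ell(\pi)$ and $e_k(\pi)$ be the scalar quantities with all rates multiplied by $\pi$. The moments (10) are bounded uniformly for $\pi$ near one. Moreover, $\sum_uW_u\zeta_u^{(h)}$ is a linear predictor based on depth $\ell+h$. Lemma 1(ii), with $h\to\infty$, therefore gives
$$e_k(\pi)^{1/2}\le\mathcal E_\ell(\pi)^{1/2}+C\omega_\ell(\pi)^{1/2}.$$
For fixed $\ell$, both quantities on the right are expectations of bounded functions of the shape, by the proof of Lemma 1(i). They are thus continuous in $\pi$. Letting $\pi\uparrow1$ and then $\ell\to\infty$ yields
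$$\limsup_{\pi\uparrow1}e_k(\pi)\le e_k. \tag{11}$$

### A.2 Neighborhoods in the data

Let $M$ be the symmetric matrix with $M_{ij}=M_{ji}=R_iB_jK(\xi_i,\eta_j)/q$ for a day $i$ and a site $j$, and zeros elsewhere. Put $w_i=R_i$ and $w_j=\kappa B_j/EB^2$. For some $\delta'>0$, whp and uniformly in the coordinates,
$$\begin{gathered}\|M\|_\infty\le n^{-\delta'},\qquad \|M\|_F\le\log n,\\ (M\mathbf 1)_i=R_i+o(1),\qquad (M\mathbf 1)_j=S_j+o(1),\qquad Mw=(\kappa+o(1))w.\end{gathered} \tag{12}$$
The first line follows from A2 and Markov's inequality. Each coordinate in the second line is a conditionally i.i.d. average. By Rosenthal's inequality, its centered moment of order $2+\delta$ is $O(n^{-1-\delta/2})$, so a union bound applies.

Fix a radius $\ell$ and one or two roots. Let $\mathbb P$ be the joint law of the latent variables and the data. Define a second law $\tilde{\mathbb P}$ as follows. Draw independent marked trees of depth $\ell$ at the roots, and give their other vertices distinct random labels. Draw the rates and states of all remaining vertices from the model. Then generate the events between non-interior vertices according to (1).

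**Lemma 2.** *The total variation distance between $\mathbb P$ and $\tilde{\mathbb P}$ tends to zero. On the event that the balls are disjoint trees with at most $z$ vertices in all, $d\mathbb P/d\tilde{\mathbb P}\le C_z$. If (12) also holds, this density is at most 2 for large $n$.*

*Proof.* In the marked tree, the children of a day form a Poisson process with intensity $RBK\Lambda_t$, relative to $dt$ and the law of $(B,\eta)$. The children of a site have intensity $RBK\Lambda_t/\gamma$, relative to $dt$ and the law of $(R,\xi)$. Labeling contributes $(1+o(1))/q$ for each non-root site and $(1+o(1))/n$ for each non-root day. The edge factors therefore match those under $\mathbb P$, and on the stated event
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=(1+o(1))\exp\Big(\sum_{i\text{ interior}}R_i+\sum_{j\text{ interior}}S_j-\sum_{i\text{ or }j\text{ interior}}M_{ij}\Big).$$
This gives both bounds. Under $\tilde{\mathbb P}$, given the trees, the exponent tends to zero in probability by the law of large numbers. Since $z$ is arbitrary, convergence in total variation follows. ∎

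### A.3 Proof of Theorem 1(b)

By Mehler's formula, the singular functions of the normal kernel are products of Hermite polynomials, with singular values $\prod_k\rho_k^{\alpha_k}$ for integers $\alpha_k\ge0$. A normal integral shows that $EK^a<\infty$ for $1\le a<1+1/\rho_1$. Also, $U-\Gamma V$ is independent of $V$. Thus the model belongs to $\mathcal M$.

Take two roots $o,o'$ of the target type, and let $\Theta=X_{ok}X_{o'k}$. Under $\tilde{\mathbb P}$, reveal everything except the interior states. This includes all the data. The conditional mean of $\Theta$ is then the product of the $k$th coordinates of the two predictors (4). So every estimator of $\Theta$ has mean squared error at least $1-\{1-(\mathcal E_\ell)_{kk}\}^2$ under $\tilde{\mathbb P}$.

The same bound holds under $\mathbb P$ up to $o(1)$. To see this, clip both the estimator and $\Theta$ to $[-a,a]$, which cannot increase the error. Apply Lemma 2, and then let $a\to\infty$. Since $E\Theta^2=1$,
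$$\limsup_nE\{E(\Theta\mid\text{data})^2\}\le\{1-(\mathcal E_\ell)_{kk}\}^2 .$$

Let the target $x^*$ have length $n'$, and put $\Psi=E(x^*x^{*T}\mid\text{data})$. The diagonal contributes $O(n')$ to $E\|\Psi\|_F^2$. Hence every estimator with $|\hat x|\le1$ satisfies
$$E\langle\hat x,x^*\rangle^2/n'\le E\|\Psi\|_F/n'\le1-(\mathcal E_\ell)_{kk}+o(1).$$
As $|x^*|^2/n'\to1$ in mean, $\liminf E\mathcal L\ge(\mathcal E_\ell)_{kk}$. Let $\ell\to\infty$. ∎

### A.4 Proof of Theorem 1(a): linked components

A non-root day has $\kappa^{2s}$ descendants at distance $2s$ on average. Given the state of the parent $v$ of $u$, the substitute (7) therefore has mean
$$\sum_sC_s\Gamma P^{2s+1}X_v=PX_v,$$
by (6). This is also the conditional mean of $X_u$. The second moment of (7) is bounded in terms of the class parameters.

By Lemma 1(ii), the $k$th coordinate of the estimator has, on the marked tree, mean squared error at most
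$$\{(\mathcal E_\ell)_{kk}^{1/2}+C\omega_\ell^{1/2}\}^2+\Pr(\text{the ball has more than }z\text{ vertices}). \tag{13}$$
Lemma 2 and dominated convergence transfer this bound to the data as $n\to\infty$. By symmetry among the roots and $|x^*|^2/n'\to1$, it also bounds $\limsup E\mathcal L$. Choose $\ell$ large, and then $z$. The running time is $O(n)$ whp. ∎

### A.5 The pilot vector

Let component $k$ be unlinked, with $\pi\kappa\rho_k^2>1$. Write $\rho_k=\lambda_r$, $\mu_l=\kappa\lambda_l$ and $\mu=\mu_r$. Fix $\theta\in(\kappa/\pi,\mu^2)$, and put $\Delta=\exp\{(\log n)^{2/3}\}$. Then $(CL)^{CL}=\Delta^{o(1)}$, while $\Delta=e^{o(L_0)}$ and $(CL_0)^{CL_0}=n^{o(1)}$. Call a quantity *negligible* if its norm is $O(e^{-cL})$. Multiplication by a power of $\log n$ preserves this property.

Define vectors supported on days and on sites, respectively, by
$$F_l(i)=\frac{R_if_l(\xi_i)}{(nER^2)^{1/2}},\qquad G_l(j)=\frac{B_jg_l(\eta_j)}{(qEB^2)^{1/2}}.$$
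For $d\in\{r-1,r\}$, let $F$ and $G$ have these as columns $0,\dots,d$. Put
$$\Xi=\operatorname{diag}(\mu_0,\dots,\mu_d),\qquad M_\perp=M-F\Xi G^T-G\Xi F^T.$$
By A3 we can fix $\nu$ with $\max(\mu_{d+1},\theta^{1/2})<\nu<\mu_d$. Whp,
$$\begin{gathered}\|F\|_\infty+\|G\|_\infty\le n^{-1/2}\log^Cn,\qquad \|M_\perp\|\le\mu_{d+1}+o(1),\\ \|F^TF-I\|+\|G^TG-I\|+\|MF-G\Xi\|+\|MG-F\Xi\|\le n^{-1/2}\log n.\end{gathered} \tag{14}$$
The entry bounds follow from A2. The second line follows from Chebyshev's inequality, because $EK^2(f_l^2+g_l^2)<\infty$ for $l\le r$ by Hölder's inequality.

For the bound on $M_\perp$, truncate (2) at a fixed index $l_0$. The retained $F_l$ and $G_l$ are asymptotically orthonormal. The remainder has expected squared Frobenius norm at most $C\sum_{l>l_0}\lambda_l^2$, which tends to zero as $l_0\to\infty$.

For the rest of this subsection, condition on latent variables satisfying (12) and (14).

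**Lemma 3.** *For $1\le h\le L_0$ and deterministic vectors $x,y$:*

*(i) $ED_h=M^h$ and $\operatorname{var}(x^TD_hy)\le(Ch)^h\|x\|_\infty^2|y|^2$.*

*(ii) $E|D_hy|^2\le C\sum_{s=0}^h\theta^s|M^{h-s}y|^2+n^{-\delta'/2}|y|^2$ for large $n$, with $C$ depending only on the class parameters.*

*(iii) Whp, every ball of radius $L$ in the main sample has at most $\Delta$ vertices. Moreover, every column of $D$ has sum, and sum of squares, at most $C\theta^L\log n$.*

*Proof.* For prescribed pairs of endpoints, the expected number of tuples of distinct events is the product of the Poisson means. This gives $ED_h=M^h$.

For second moments, classify pairs of trails by which of their positions share an event, and in which relative direction. There are at most $(2h+1)^h$ such patterns. For a pattern with $s$ shared events, glue two formal paths along the shared edges to obtain a multigraph. The pattern contributes $\pi^{-s}$ times a sum over all labelings of the vertices of this multigraph. Each term is the product of the entries of $M$ on the edges and of the weights at the endpoints.

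Suppose a connected multigraph has $m$ edges, of which $g$ lie outside a spanning tree. For any one of its vertices $a$,
$$\sum_{\text{labelings}}y_a^2\prod_{\text{edges }uv}M_{uv}\le C^mn^{-g\delta'}|y|^2. \tag{15}$$
To prove this, bound the $g$ extra factors by $\|M\|_\infty$ and sum from the leaves toward $a$, using the bounded row sums.

In (i), the empty pattern gives the squared mean, and all other patterns are connected. Apply (15) together with $2|y_ay_{a'}|\le y_a^2+y_{a'}^2$.

In (ii), the two paths are also glued at their starting points. By (15), patterns containing a cycle contribute at most $n^{-\delta'+o(1)}|y|^2$ in total. If the glued graph is a tree, both trails are simple paths in it, so they share exactly an initial segment. A segment of length $s$ contributes
$$\pi^{-s}\sum_v(M^s\mathbf 1)_v(M^{h-s}y)_v^2.$$
The last relation in (12) gives $\pi^{-s}(M^s\mathbf 1)_v\le C\theta^s$.

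For (iii), explore a ball one level at a time, and let $w^{(s)}$ be the total $w$-weight of level $s$. Given the past, $w^{(s+1)}$ is dominated by a compound Poisson variable with bounded jumps and mean $\pi(\kappa+o(1))w^{(s)}$. Since $\pi^2\theta>\pi\kappa>1$, Bernstein's inequality gives
$$w^{(s+1)}\le\pi^2\theta\max(w^{(s)},C\log n)$$
except with probability $n^{-3}$. So whp all balls have at most $C(\pi^2\theta)^L\log n$ vertices.

Fix an integer $g>1/\delta'$. A ball with at least $g$ edges outside its breadth-first tree contains a connected subgraph with exactly $g$ extra edges and at most $g(2L+1)$ edges in all. By (15), the expected number of such subgraphs is at most $(CL)^{CL}n^{1-g\delta'}\to0$.

Thus whp every ball has fewer than $g$ extra edges. A trail is determined by its endpoints and the ordered, oriented list of extra edges it uses. Hence every nonzero entry of $D$ lies between $1$ and $C\pi^{-L}$, and (iii) follows. ∎

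Put $Z=DF\Xi^{-L}$, with columns $Z_l$. By (14) and Lemma 3(ii),
$$E|Z_l|^2\le C\sum_{s\ge0}(\theta/\mu^2)^s+o(1)\le C_0,\qquad l\le r, \tag{16}$$
where $C_0$ depends only on the class parameters, $\pi$ and $\theta$. We claim that whp
$$\begin{gathered}\|Z\|\le\log n,\qquad \|DM_\perp\|\le\nu^L,\\ \|G^TZ-I\|+\|MZ-F\Xi\|+\|G^TDM_\perp\|\le\Delta n^{-1/2}.\end{gathered} \tag{17}$$
The first bound follows from (16). By (14), $M_\perp F$ and $M_\perp G$ are $O(n^{-1/2}\log n)$. So for $h\le L$,
$$\|M^hM_\perp\|_F\le C(\mu_{d+1}+o(1))^h\log n+n^{-1/2+o(1)}.$$
Summing Lemma 3(ii) over the columns of $M_\perp$ and using Markov's inequality gives the second bound.

For the last line of (17), first replace $D$ by $M^L$. Since $L$ is odd, (14) bounds all three terms by $C^Ln^{-1/2}\log n$. To control the replacement, apply Lemma 3(i) to the entries of $G^TDF$, $F^TDM$ and $G^TDM_\perp$. The sum of their variances is at most $(CL)^Ln^{-1}\log^Cn$. This proves (17).

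**Lemma 4.** *Whp $\hat r=r$, and the vector of Step 4 is $x=\alpha(Z_r+y)$, with $\alpha\ne0$ and $y$ negligible.*

*Proof.* The first $d+1$ columns of $Q$ evolve without reference to the others. Write $Q$ for this block and put $s=\sigma_{\min}(G^TQ)$. We analyze Steps 1 and 2 for both $d=r-1$ and $d=r$.

*Step 1.* Lemma 3(i) and (14) give $F^TD_{L_0}G=\Xi^{L_0}+o(1)$ whp. Hence $\sigma_{\min}(D_{L_0}G)\ge\mu_d^{L_0}/2$. By normality of $\Omega$, whp
$$\sigma_{\min}(G^TD_{L_0}\Omega_{0:d})\ge\mu_d^{L_0}/\log n.$$
For $1\le h\le L_0$ we have $\|M^h\|_F=n^{o(1)}$. So Lemma 3(ii) gives $E\|D_{L_0}\Omega_{0:d}\|_F^2\le Cn\theta^{L_0}$. Therefore, whp the initial value satisfies
$$s\ge(\mu_d^2/\theta)^{L_0/2}n^{-1/2}/\log^2n\ge\Delta^2n^{-1/2}.$$

*Step 2.* The matrix $Q$ is supported on sites. For a new sample $A$ and a matrix $N$ with columns $N_i$, both $N$ and $Q$ being fixed,
$$E\|N(A-M)Q\|_F^2=\frac{J+3}{\varepsilon}\sum_{i,j}|N_i|^2M_{ij}|Q_{j\cdot}|^2\le C\log n\,\max_i|N_i|^2 .$$
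Apply this with $N=D$ and $N=G^TD$, using Lemma 3(iii). Markov's inequality, with failure probability $O(\log^{-2}n)$ per round, and (17) show that whp, in every round of Steps 2 and 3,
$$DAQ=Z\Xi^{L+1}G^TQ+\mathsf E,\qquad \|\mathsf E\|\le2\nu^L,\qquad \|G^T\mathsf E\|\le2\Delta n^{-1/2}. \tag{18}$$

Suppose $s\ge\Delta^2n^{-1/2}$. Then $DAQ=(Z+\mathsf E')\Xi^{L+1}G^TQ$, where
$$\|\mathsf E'\|\le2(\nu/\mu_d)^L/s,\qquad G^T(Z+\mathsf E')=I+o(1).$$
The new block spans the columns of $Z+\mathsf E'$. Hence
$$1/s_{\rm new}\le2\|Z+\mathsf E'\|\le2\log n+4(\nu/\mu_d)^L/s .$$
The condition on $s$ therefore persists, and $1/s\le5\log n$ from round $J-1$ onward. At the end of Step 2, the block spans the columns of $Z+\mathsf E'$ with $\mathsf E'$ negligible.

*Step 3.* For $d=r-1$, the preceding factorization gives
$$\sigma_{\min}(DAQ)\ge c\mu_{r-1}^L/\log n>\mu^L\log^2n.$$
The same inequality then holds for smaller blocks. For $d=r$, choose a unit vector $a$ such that the first $r$ coordinates of $G^TQa$ vanish. By (18), $|DAQa|\le C\mu^L\log n$. Thus $\hat r=r$.

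*Step 4.* Let $y,y'$ be fixed unit vectors on sites. Expand $\langle A'y,A''y'\rangle-\langle My,My'\rangle$ into two terms linear in the noise and one bilinear term. Each is centered and has variance at most $CJ^2\|M\|_\infty$. So whp the two bilinear forms differ by at most $n^{-\delta'/3}$ on unit vectors in the span of $Q_{0:r}$.

Write $x=(Z+\mathsf E')a$. By (17), $1/(2\log n)\le|a|\le2$, and $Mx=F\Xi a$ up to a negligible error. For $l<r$, the span of $Q_{0:r-1}$ contains a vector $x_l$ equal to $Z_l$ up to a negligible error. The constraint in Step 4 makes $\langle Mx,Mx_l\rangle$ negligible. By (14) and (17), this inner product is $\mu_l^2a_l$ up to a negligible error.

Thus $a_l$ is negligible for $l<r$, and $|a_r|\ge1/(3\log n)$. Take $\alpha=a_r$. ∎

### A.6 Proof of Theorem 1(a): unlinked components

If $\kappa\rho_k^2\le1$, then $e_k=1$ and there is nothing to prove. Otherwise write $Z$ for $Z_r$, and put
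$$\beta=(nER^2)^{1/2}/(\mu\kappa_1),\qquad \tilde V_i=\beta\mu F_r(i)=R_iV_{ik}/\kappa_1 .$$
Whp all degrees are at most $\log n$. For fixed $\ell$ and $z$, the norms $\|W\|$ and $\|A^*\|$ are then bounded by powers of $\log n$. Lemma 4 and (17) give
$$(\beta/\alpha)WA^*x=W\tilde V+\beta W(A^*-M)Z+o_P(n^{1/2}). \tag{19}$$

*The first term.* The main sample follows (1) with rates multiplied by $\pi$. A boundary rate $R_u$ is size-biased, has mean $\kappa_1$, and is independent of the states. So Lemma 1(ii) applies to $\zeta_u=R_uX_u/\kappa_1$. By Lemma 2, $\limsup E|W\tilde V-x^*|^2/n'$ is at most (13), evaluated on the thinned tree.

*The second term.* Given the latent variables and the main sample, its expected squared norm is
$$\frac{\beta^2}{n\varepsilon}\sum_o\sum_uW_{ou}^2v_u,\qquad v_u=n\sum_jM_{uj}Z_j^2 .$$
The weights $W_{ou}$ and the vector $Z$ come from the same sample, so we must separate them.

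Let $\mathcal G$ be the event that (12), (14) and Lemma 3(iii) hold. Fix a root $o$ whose ball is a tree with at most $z$ vertices. Define $Z^o$ like $Z$, using only trails that avoid every vertex of this ball, and define $v_u^o$ from $Z^o$. On $\mathcal G$, the vectors $Z$ and $Z^o$ differ in at most $z\Delta$ coordinates, and all their entries are at most $\Delta n^{-1/2}$ in absolute value. Therefore, uniformly,
$$|Z^o|^2\le|Z|^2+o(1),\qquad v_u\le v_u^o+z\Delta^3n^{-\delta'}=v_u^o+o(1).$$

Under $\tilde{\mathbb P}$, condition on the labeled shape, the rates, and all states and events outside the ball. This fixes $Z^o$ and the weights, while each boundary state $\xi_u$ keeps its original marginal law. Since $K$ has mean one in $\xi$, the conditional mean of $v_u^o$ is at most $C|Z^o|^2$. The density bound of Lemma 2 now gives, for every $y\ge1$,
$$E\Big[1_{\mathcal G}\,1\{|Z|^2\le y\}\sum_uW_{ou}^2v_u\Big]\le Cy\,\omega_\ell(\pi)+o(1).$$

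*Conclusion.* By (16), $\Pr(|Z|^2>y)\le C_0/y+o(1)$. The loss is at most one and is unchanged by rescaling the estimator. Thus (19) yields
$$\limsup_nE\mathcal L\le\frac{C_0}y+\Big\{\mathcal E_\ell(\pi)^{1/2}+C\big(y\,\omega_\ell(\pi)/\varepsilon\big)^{1/2}+p_{\ell,z}^{1/2}\Big\}^2,$$
where $p_{\ell,z}$ is the probability that the thinned tree has more than $z$ vertices up to depth $\ell$.

The right side depends on the model only through the class parameters. First choose $\varepsilon$ by (11), so that $e_k(\pi)\le e_k+\tau/2$. Then choose $y$ large, $\ell$ large by Lemma 1(i), and finally $z$ large. The bound becomes at most $e_k+\tau$.

Given (12), the expected number of trails of length at most $L_0$ is at most $nC^{L_0}=n^{1+o(1)}$. They can be listed by depth-first search. The remaining steps use a polylogarithmic number of sparse matrix-vector products and orthogonalizations. This gives the running time. ∎
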